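# Polynomial Solvability of Trust-Region Subproblems with Few Exact and Many Approximate Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study quadratic programs of the form

$$\begin{array}{lll} \min & f_0(x) & \\ \text{s.t.} & f_j(x)\le 0, & 1\le j\le p \quad\text{(hard constraints)},\\ & g_i(x)\le 0, & 1\le i\le m \quad\text{(soft constraints)},\end{array}$$

where $x\in\mathbb R^n$, the first hard constraint is $\|x\|^2\le 1$, and the other functions are arbitrary quadratics of norm at most one. Fix $k$ and $\epsilon>0$. For $p\le k$ and any $m$, we give a deterministic polynomial-time algorithm that either proves infeasibility or finds a point that satisfies the hard constraints *exactly*, violates each soft constraint by at most $\epsilon$, and has value at most the optimum plus $\delta$. The running time is polynomial in $\log\delta^{-1}$. No convexity, constraint qualification or condition number is involved. The result extends to any number of hard linear, ball and reverse-ball constraints, provided that at most $k$ are active at each point of the region they define.

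As a consequence, for any number of normalized quadratic inequalities on the unit ball, an exactly feasible point can be found in polynomial time whenever some feasible point has slack at least $\epsilon$ in all but $k$ of them.

## 1 Introduction

The trust-region subproblem asks for the minimum of a possibly nonconvex quadratic on the Euclidean unit ball. It can be solved in polynomial time, and a long line of work asks which side constraints preserve this property.

Sturm and Zhang [20] and Ye and Zhang [22] treated one or two side constraints of special form. Burer and Yang [9] allowed any number of linear inequalities, no two of which are active at the same feasible point. Bienstock and Michalka [8] allowed a fixed number of ball and reverse-ball constraints, together with a polyhedron that has polynomially many faces meeting the balls. A fixed number of arbitrary quadratic constraints can be handled by real algebraic geometry. This goes back to Barvinok [3] and was developed by Grigoriev and Pasechnik [14], Bienstock [7], and Kamminga and Rudolph [15].

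All these results are exact, or polynomial in the number of digits of accuracy, and all restrict how many constraints can interact. In [8, Section 2], Bienstock and Michalka ask about a second way around NP-hardness: allow arbitrary quadratic constraints, but relax each one by a tolerance that depends on the data. We show that on the ball the two ways can be combined. Consider

$$\mathcal Q:\qquad \mathrm{OPT}=\min\{f_0(x)\ :\ x\in H,\ \ g_i(x)\le 0\ \ (1\le i\le m)\},$$

where

$$H=\{x\in\mathbb R^n: f_j(x)\le 0\ \ (1\le j\le p)\},\qquad f_1(x)=\|x\|^2-1 .$$

All functions are polynomials of degree at most two with rational coefficients, and $L\ge n+m+p$ is the bit size of the instance. Write a quadratic as $g(x)=(1,x)^T\hat g\,(1,x)$ with $\hat g$ symmetric, and let $\|g\|$ be the operator norm of $\hat g$. This is within a factor of three of the maximum of $|g|$ on the unit ball. **Throughout, the $f_j$ and $g_i$ are scaled to have norm at most one.**

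**Definition 1.1.** *The hard constraints $f_1,\dots,f_p$ have* **depth** *at most $k$ if at least one of the following holds.*

*(a) At each point of the unit ball, at most $k$ of the $f_j$ vanish.*

*(b) Each $f_j$ has a multiple of the identity as its Hessian, and at each point of $H$ at most $k$ of the $f_j$ vanish.*

Case (a) includes every system with $p\le k$. Case (b) concerns the linear, ball and reverse-ball constraints of [8], and with $k=2$ it includes the regions of [9].

**Theorem 1.** Fix $k\ge1$ and $0<\epsilon<1$. Suppose we are given an instance of $\mathcal Q$ whose hard constraints have depth at most $k$, and a tolerance $0<\delta<1$. A deterministic algorithm, running in time polynomial in $L$ and $\log\delta^{-1}$, either proves that $\mathcal Q$ is infeasible or returns a real algebraic point $\bar x$ with

$$\bar x\in H,\qquad g_i(\bar x)\le\epsilon\quad(1\le i\le m),\qquad f_0(\bar x)\le \mathrm{OPT}+\delta .$$

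The set $H$ may be singular, disconnected or without interior. Our second result relaxes no constraint. It replaces the global hypotheses of earlier work by a hypothesis on one unknown feasible point.

**Theorem 2.** Fix $k\ge 0$ and $0<\epsilon<1$, and consider $\mathcal Q$ with $H$ the unit ball. Call a feasible point $x$ *$(k,\epsilon)$-slack* if $g_i(x)\le-\epsilon$ for all but at most $k$ indices $i$. If such a point exists, then in time polynomial in $L$ and $\log\delta^{-1}$ one can compute an *exactly feasible* algebraic point $\bar x$ such that $f_0(\bar x)\le f_0(x)+\delta$ for every $(k,\epsilon)$-slack point $x$.

In particular, the problem is solved to tolerance $\delta$ whenever one of its optimal solutions is $(k,\epsilon)$-slack. If that solution were an isolated critical point for its active constraints, one could look for it by enumerating critical points. Theorem 2 needs no such isolation, and it covers pure feasibility problems.

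In both theorems the exponent of the running time is polynomial in $k$ and $1/\epsilon$. It is large, and we make no claim of practicality. Bounded depth is also more restrictive than the face-counting hypothesis of [8], so Theorem 1 does not contain the whole of their main theorem.

The algorithm computes a polynomial list of small balls on which the soft constraints hold within $\epsilon$, and it solves the hard constraints exactly in each ball. The difficulty is to prove that some listed ball meets $H$.

Section 2 discusses related work and the obstacle to exactness. Section 3 states the tools we use and the key proposition. Section 4 contains the construction and proves the theorems. Three algebraic lemmas are proved in the Appendix.

## 2 Background: approximate solutions of quadratic systems

Neither $k$ nor $\epsilon$ can simply be made part of the input. Take a 3-CNF formula in $n$ variables, with $n$ a square. Impose $x_j^2=1/n$ for each $j$, and require the signed sum of the variables in each clause to be at least $-1/\sqrt n$. Taken as hard constraints, these show that the problem is NP-hard for unbounded depth. Taken as soft constraints, they show that it is NP-hard for $k=1$ and $\epsilon=c/n$, where $c$ is a small constant.

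Several approximation results are known. Semidefinite rounding gives exactly feasible points for concentric ellipsoids, at the price of a logarithmic factor in the objective [16]. Sampling gives quasi-polynomial schemes for polynomial problems over the convex hull of given points [10], or under an $\ell_1$ normalization [6]. Gay et al. [13] prove a dimension-free result for quadratic constraints on a unit vector. Read as an algorithm on explicit matrices, it distinguishes feasible systems from those in which every unit vector violates a fixed fraction of the constraints by a fixed amount. Barvinok and Rudelson [4] give a spectral sufficient condition for exact solvability. None of these enforces an arbitrary nonconvex subsystem exactly.

One might hope to solve all constraints approximately and then repair the few hard ones. The following example shows why this fails. Let $D=\mathrm{diag}(1,\dots,n)/(2n)$, and consider three equations in $(x,t)$:

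$$\|x\|^2=\tfrac12,\qquad x^TDx=\tfrac t2,\qquad x^TD^2x=\tfrac{t^2}2. \tag{2.1}$$

They imply $\|(D-tI)x\|^2=0$, so the only solutions have $x=\pm e_j/\sqrt2$. However, every $x$ of norm $1/\sqrt2$ that is supported on $\sqrt\epsilon\,n$ consecutive coordinates extends to a solution with residual at most $\epsilon$. For large $n$, most such points are at distance about one from every exact solution.

Our remedy is a linear change of variables built from the matrix absolute values of combinations of the hard constraints. The right change of variables depends on the unknown solution, but polynomially many candidates approximate all of them. In the new variables we construct approximate solutions of a special form, and a fixed-point argument shows that one of them is close to an exact solution.

Several ingredients are borrowed:

- The descent to a point with one more active constraint follows [8].
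- Maximum-determinant bases are due to Auerbach, and are the barycentric spanners of [2].
- Rational approximation of $|\lambda|$ on geometrically spaced scales goes back to Zolotarev and Newman [17].
- Lemma 4.4 combines multiplicative weights [1], random signs, and an energy argument in the style of weak regularity [12].
- Topological existence proofs for quadratic systems are classical; see [11] for a recent use.

## 3 Basics

Norms are Euclidean norms and operator norms. A scalar function is applied to a symmetric matrix through its eigenvalues; thus $|M|=(M^2)^{1/2}$. "Polynomial" always refers to fixed $k$ and $\epsilon$, and we may assume that $1/\epsilon$ is an integer. We use two results from real algebraic geometry.

**Fact 3.1** ([14, Theorem 1.2]). *Let $Q:\mathbb R^n\to\mathbb R^s$ be a quadratic map and $R$ a polynomial of degree $D$ in $s$ variables, both with integer coefficients. With $(Dn)^{O(s)}$ arithmetic operations one can compute real univariate representations of points meeting every connected component of $\{x:R(Q(x))=0\}$. The degrees involved are $(Dn)^{O(s)}$, and the bit sizes are $(Dn)^{O(s)}$ times that of the input.*

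**Fact 3.2** ([5, Chapters 7 and 13]). *A family of $q$ real polynomials of degree at most $D$ in $s$ variables realizes $(2qD)^{O(s)}$ sign patterns. For integer coefficients, the patterns can be listed in time $(2qD)^{O(s)}$ times a polynomial in the bit size.*

We use depth in a quantitative form. Let $0<\rho\le1$. A system $f_1,\dots,f_p$ is *$(k,\rho)$-shallow* if, at every $x$ with $\max_jf_j(x)\le\rho$, at most $k$ indices satisfy $f_j(x)\ge-\rho$. Adding any one constraint to such a system leaves it $(k+1,\rho)$-shallow. The next two lemmas are proved in the Appendix.

**Lemma 3.3.** *Consider a $(k,\rho)$-shallow system of bit size $L$ with $f_1=\|x\|^2-1$.*

*(a) In polynomial time one can find a point of $H$ or prove that $H$ is empty.*

*(b) There is a polynomial $\Lambda$, depending only on $k$, such that $H\neq\emptyset$ whenever some $x$ satisfies $\max_jf_j(x)\le\min\{\rho,2^{-\Lambda(L)}\}$.*

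**Lemma 3.4.** *A system of depth at most $k$ is $(k,2^{-\Lambda'(L)})$-shallow, for a polynomial $\Lambda'$ depending only on $k$.*

The following proposition is the key step. It says that a point satisfying the soft constraints can be moved close to a precomputed list while $k$ chosen quadratics keep their values to exponential precision, unless it first runs into another constraint.

**Proposition 3.5.** *Let $\varphi_1,\dots,\varphi_k$ and $g_1,\dots,g_m$ be rational quadratics of norm at most one, and let $b\in[0,1]$ and $\tau\in(0,1)$ be rational. In time polynomial in the size of these data one can compute a finite set $Y\subset\mathbb Q^n$ with the following property.*

*Let $\|x\|^2\le2$ and $g_i(x)\le b$ for all $i$, and let $h:\mathbb R^n\to\mathbb R$ be continuous with $h(x)\le0$. Then there is a point $z$ with*

$$|\varphi_j(z)-\varphi_j(x)|\le\tau\ \ (1\le j\le k),\qquad g_i(z)\le b+\epsilon\ \ (1\le i\le m),\qquad h(z)\le0,$$

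*for which at least one of two outcomes holds:*

- **(I)** $\mathrm{dist}(z,Y)\le\epsilon$;
- **(II)** $h(z)=0$.

The list $Y$ depends on neither $x$ nor $h$. We will take the $\varphi_j$ to be the hard constraints already known to be nearly active, and $h$ to be the maximum of the others. Outcome (II) then produces one more nearly active constraint, which can happen at most $k$ times.

## 4 Main construction

Section 4.1 states a homogeneous version of Proposition 3.5. Section 4.2 constructs the change of variables, and Section 4.3 finds approximate solutions. Section 4.4 turns these into exact solutions. Section 4.5 completes the proofs.

### 4.1 Preliminaries.

**Theorem 4.1.** *Let $B_1,\dots,B_k$ and $A_1,\dots,A_m$ be rational symmetric $d\times d$ matrices with $\|A_i\|\le1$, and put $\mathcal L=\mathrm{span}\{B_1,\dots,B_k\}$. Let $b_1,\dots,b_m$ and $\beta\in(0,1)$ be rational. In time polynomial in the size of these data one can compute a finite set $Y\subset\mathbb Q^d$ with the following property.*

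*Suppose that a vector $x$, a nonzero subspace $\mathcal M\subseteq\mathcal L$ and a continuous function $h$ satisfy*

$$\|x\|^2\le\tfrac12,\qquad x^TA_ix\le b_i\ \ (1\le i\le m),\qquad h(x)\le0, \tag{4.1}$$

$$x^TMx=0\quad\text{and}\quad\|Mx\|\ge\beta\|M\|\qquad\text{for all }M\in\mathcal M. \tag{4.2}$$

*Then there is a vector $z$ with $\|z\|\le6$ such that*

$$z^TMz=0\ \ (M\in\mathcal M),\qquad z^TA_iz\le b_i+\epsilon\ \ (1\le i\le m),\qquad h(z)\le0,$$

*and either $\mathrm{dist}(z,Y)\le\epsilon$ or $h(z)=0$.*

The number $\beta$ enters the running time only through its bit size. It may therefore be exponentially small, and in Section 4.5 we obtain (4.2) by adding slack variables.

We need rational substitutes for the sign and the absolute value. Let $\ell$ be the least integer with $2^\ell\ge\max\{20k,\beta^{-2}\}$, and define

$$\sigma(\lambda)=\frac14\sum_{i=-\ell}^{\ell}\frac{2^i\lambda}{\lambda^2+4^i},\qquad \psi(\lambda)=\lambda\,\sigma(\lambda).$$

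For $\lambda\neq0$, each summand has the sign of $\lambda$ and modulus at most $\min\{2^i/|\lambda|,\,|\lambda|/2^i\}$. These bounds add up to at most $4$. If $2^{-\ell}\le|\lambda|\le2^\ell$, some summand has $|\lambda|/2^i\in[1,2]$, and so has modulus at least $2/5$. Hence

$$|\sigma(\lambda)|\le1,\qquad 0\le\psi(\lambda)\le|\lambda|,\qquad\text{and}\qquad|\lambda|\le10\,\psi(\lambda)+2^{-\ell}\ \text{ if }|\lambda|\le2^\ell. \tag{4.3}$$

### 4.2 A change of variables adapted to the solution.

Given $M_1,\dots,M_k\in\mathcal L$, put

$$N=I+10\sum_{j=1}^k\psi(M_j).$$

Factor $N=U^T\Delta U$, with $U$ unit upper triangular and $\Delta$ diagonal, and set

$$G=U^{-1}\Delta^{-1/2},\qquad C_j=G^TM_jG.$$

Then $G^TNG=I$, and $\|G\|\le1$ because $N\succeq I$. If every $\|M_j\|\le2^\ell$, then (4.3) gives $-N\preceq M_j\preceq N$, so $\|C_j\|\le1$. In this case we call $(G,C_1,\dots,C_k)$ a *chart*.

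**Lemma 4.2.** *Assume (4.1) and (4.2), and let $r=\dim\mathcal M$. There is a basis $M_1,\dots,M_r$ of $\mathcal M$ which, padded with zero matrices, defines a chart such that:*

*(a) the vector $\xi=G^{-1}x$ has $\|\xi\|\le1$;*

*(b) for every $\nu\in\mathbb R^r$ with $\|\nu\|_\infty=1$, the matrix $M(\nu)=\sum_j\nu_jM_j$ satisfies $x^T\psi(M(\nu))x\ge1/(400k)$.*

*Proof.* Let $\mathcal D=\{M\in\mathcal M:x^T|M|x\le1/(20k)\}$. Since $M^2\preceq\|M\|\,|M|$, condition (4.2) gives $x^T|M|x\ge\beta^2\|M\|$ on $\mathcal M$. So $\mathcal D$ is a compact neighborhood of $0$ in $\mathcal M$, and its elements have norm at most $2^\ell/(20k)$.

Choose $M_1,\dots,M_r\in\mathcal D$ to maximize the absolute value of the determinant of their coordinates in a fixed basis of $\mathcal M$. They form a basis and define a chart. By (4.3),

$$\|\xi\|^2=x^TNx\le\frac12+\frac{10k}{20k}=1.$$

Now let $\|\nu\|_\infty=|\nu_j|=1$. If $x^T|M(\nu)|x<1/(20k)$, then $cM(\nu)\in\mathcal D$ for some $c>1$. Replacing $M_j$ by this matrix multiplies the determinant by $\pm c$, which contradicts maximality. So $x^T|M(\nu)|x\ge1/(20k)$. Since $\|M(\nu)\|\le2^\ell$, (4.3) gives

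$$10\,x^T\psi(M(\nu))x\ge\frac1{20k}-\frac{2^{-\ell}}2\ge\frac1{40k}.\qquad∎$$

The matrices $M_j$ range over an exponentially large set. Charts, however, are bounded, and they depend on only $k^2$ parameters through functions of polynomial degree. This gives the next lemma, proved in Section A.1.

**Lemma 4.3.** *Let $\eta\in(0,1)$ be rational. In time polynomial in the size of the data and $1/\eta$ one can compute two lists, formed from rational matrices of norm at most one, as follows.*

*(a) A list $\mathcal G$ of tuples $(\tilde G,\tilde C_1,\dots,\tilde C_k)$, with the $\tilde C_j$ symmetric. Every chart is within $\eta$ of some tuple in $\mathcal G$, in each component.*

*(b) A list $\mathcal F$ of symmetric matrices. For every chart, every $M\in\mathcal L$ and every $t\ge0$, the matrix $I-(I+t\,G^T\psi(M)G)^{-1}$ is within $\eta$ of a member of $\mathcal F$.*

*Both lists have length $(2d\ell/\eta)^{O(k^2)}$. In addition:*

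*(c) Fix a chart and a vector $x$. There is a set of $(2d\ell/\eta)^{O(k)}$ unit vectors that comes within $\eta$ of the normalization of every nonzero vector $G^T\psi(M)x$ with $M\in\mathcal L$.*

The set in (c) depends on $x$. The algorithm will use only the bound on its size.

### 4.3 Approximate solutions.

We now split an unknown solution as $\xi=u+w$. The part $u$ is found by enumeration. The part $w$ is never found. Instead we find a substitute $w'$ that does almost as well in the constraints and has small cross terms with everything relevant.

**Lemma 4.4.** *Let $K_1,\dots,K_q$ be rational symmetric matrices of norm at most one, and let $c_1,\dots,c_q$ and $\eta\in(0,1)$ be rational. In time $(2q)^{O(\eta^{-4})}$ times a polynomial in the size of the data, one can list pairs $(u,w')$ of rational vectors with the following property.*

*Suppose that $\|\xi\|\le1$ and $\xi^TK_i\xi\le c_i$ for all $i$. Let $\Omega$ be any set of at most $q$ unit vectors. Then some listed pair satisfies, with $w=\xi-u$:*

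*(a) $\|u\|\le2$, $\|w\|\le1$ and $\|w'\|\le2$;*

*(b) $|u^TK_iw|$, $|u^TK_iw'|$ and $|w^TK_iw'|$ are at most $\eta$ for all $i$, and $|\omega^Tw'|\le\eta$ for all $\omega\in\Omega$;*

*(c) $u^TK_iu+w'^TK_iw'\le c_i+\eta$ for all $i$.*

*Proof.* We may assume $|c_i|\le1$. Put $\gamma=\eta/13$ and $T=\lceil c\,\gamma^{-2}\log(2q)\rceil$, where $c$ is a large absolute constant. We build a tree whose nodes are vectors $u$ with $\|u\|\le2$. Its root is $0$ and its depth is $\lfloor\gamma^{-2}\rfloor$.

At a node $u$, define $l_i(v)=u^TK_iu+v^TK_iv-c_i$. On the unit ball, $l_i$ is $2$-Lipschitz and $|l_i|\le6$. The node is processed in three steps.

1. For $t=1,\dots,T$, let $\pi_t$ be the probability vector with $\pi_{t,i}$ proportional to $\prod_{s<t}(1+\gamma\,l_i(v_s)/72)$. Minimize $\sum_i\pi_{t,i}l_i(v)$, to additive accuracy $\gamma$, over the vectors $v$ of the unit ball that are orthogonal to $v_1,\dots,v_{t-1}$. This is an eigenvalue problem. Obtain $v_t$ by rounding the coordinates of the solution toward zero, to $O(\log(dT/\gamma))$ bits, so that it moves by at most $\gamma/T$.

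2. Let $V$ be the matrix with columns $v_1,\dots,v_T$. List the pair $(u,\,V\chi/\sqrt T)$ for every $\chi\in\{-1,1\}^T$. To keep these rational, we first increase $T$ to the next perfect square.

3. Form a set $E(u)$ of rational vectors of norm at most one. It consists of the vectors $\pm K_iu/2$, and of $2^{O(T)}$ vectors in the column space of $V$ that come within $1/2$ of every unit vector of that space. A grid of mesh about $T^{-1/2}$ in a rational orthogonal basis provides the latter. The children of $u$ are the vectors $u+\gamma e$, $e\in E(u)$, of norm at most $2$.

The tree has $(2q)^{O(\eta^{-4})}$ nodes, and bit sizes grow additively along a branch. This gives the time bound.

Now fix $\xi$ and $\Omega$. If $e\in E(u)$ satisfies $e^T(\xi-u)\ge\gamma$, then

$$\|\xi-u-\gamma e\|^2\le\|\xi-u\|^2-\gamma^2 .$$

Follow such steps from the root for as long as possible. We stay within distance one of $\xi$, and we stop after at most $\gamma^{-2}$ steps. Let $u$ be the final node and $w=\xi-u$. Then $\|w\|\le1$ and $|u^TK_iw|\le2\gamma$ for all $i$. Also, the projection of $w$ on the column space of $V$ has norm at most $2\gamma$.

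It follows that $l_i(w)=\xi^TK_i\xi-c_i-2u^TK_iw\le4\gamma$. In round $t$, the projection of $w$ orthogonal to $v_1,\dots,v_{t-1}$ is feasible in Step 1, and it lies within $2\gamma$ of $w$. So the minimum in Step 1 is at most $8\gamma$, and $\sum_i\pi_{t,i}l_i(v_t)\le11\gamma$. The multiplicative-weights bound [1], for gains $l_i/6$ and rate $\gamma/12$, gives for every $i$

$$\frac1T\sum_tl_i(v_t)\ \le\ \frac1T\sum_t\sum_{j}\pi_{t,j}\,l_j(v_t)+\frac\gamma2+\frac{72\ln q}{\gamma T}\ \le\ 12\gamma. \tag{4.4}$$

Distinct columns of $V$ have inner product at most $1/T$ in modulus, so $\|V\|^2\le2$. Let $\chi$ be uniformly random and $w'=V\chi/\sqrt T$. Then $\|w'\|\le\sqrt2$. For any fixed $a$ with $\|a\|\le2$, Hoeffding's inequality gives

$$\Pr(|a^Tw'|>\gamma)\le2e^{-\gamma^2T/16}.$$

We apply this to the vectors $K_iu$ and $K_iw$ and to the members of $\Omega$.

The mean of $l_i(w')$ is the left side of (4.4). The Hanson–Wright inequality [18] states that, for an absolute constant $c'>0$,

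$$\Pr(|\chi^TS\chi-\mathrm{tr}\,S|>\gamma)\le2\exp\big(-c'\min\{\gamma^2/\|S\|_F^2,\ \gamma/\|S\|\}\big).$$

For $S=V^TK_iV/T$ we have $\|S\|\le2/T$ and $\|S\|_F^2\le4/T$. So $l_i(w')\le13\gamma=\eta$, except with probability at most $2e^{-c'\gamma^2T/4}$.

There are at most $4q$ bad events in all. For large $c$, some $\chi$ avoids all of them. ∎

We will also need information about a cross term $u^TP\xi$ in which $\|P\|$ may be exponentially large. Such a matrix cannot be one of the $K_i$. The next lemma extracts what we need from its resolvents, which are bounded.

**Lemma 4.5.** *Let $P\succeq0$, $F_t=I-(I+tP)^{-1}$, $\xi=u+w$ and $\kappa>0$. If $|u^TF_tw|\le\kappa^2$ for all $t\ge0$, then $u^TP\xi\ge-\kappa\|P\xi\|$.*

*Proof.* As $t\to\infty$, $F_t$ tends to the orthogonal projector on the range of $P$. So if $\|F_tu\|<\kappa$ for all $t$, the claim follows from Cauchy–Schwarz.

Otherwise, since $F_0=0$, there is $t>0$ with $\|F_tu\|=\kappa$. We have $t(I-F_t)P=F_t$ and $F_t\succeq F_t^2$. Therefore

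$$t\,(u-F_tu)^TP\xi=u^TF_tu+u^TF_tw\ge\kappa^2-\kappa^2=0 .$$

Hence $u^TP\xi\ge(F_tu)^TP\xi\ge-\kappa\|P\xi\|$. ∎

### 4.4 Exact solutions: proof of Theorem 4.1.

Set

$$\alpha=\frac{\epsilon}{25},\qquad\kappa=\Big(\frac{\alpha}{120k}\Big)^2,\qquad\eta=\frac{\kappa^2}3 .$$

**The list.** Compute $\mathcal G$ and $\mathcal F$ by Lemma 4.3. For each tuple in $\mathcal G$, run Lemma 4.4 on the following pairs $(K,c)$:

$$(\tilde G^TA_i\tilde G,\ b_i+2\eta)\ \ (1\le i\le m),\qquad(\pm\tilde C_j,\ \eta)\ \ (1\le j\le k),\qquad(\tilde F,\ 1)\ \ (\tilde F\in\mathcal F). \tag{4.5}$$

Repeat pairs if necessary, so that $q$ is at least the bound in Lemma 4.3(c). For each output $(u,w')$, put $\tilde G(u+w')$ in $Y$. This takes polynomial time.

Now let $x,\mathcal M,h$ satisfy (4.1) and (4.2). Take the chart and the vector $\xi$ of Lemma 4.2, and a tuple of $\mathcal G$ within $\eta$ of this chart. Then $\xi^TK\xi\le c$ for every pair in (4.5).

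For $\nu\in\mathbb R^r$ with $\|\nu\|_\infty=1$, define

$$P(\nu)=G^T\psi(M(\nu))G,\qquad\omega(\nu)=P(\nu)\xi=G^T\psi(M(\nu))x .$$

By Lemma 4.2(b),

$$\omega(\nu)^T\xi=x^T\psi(M(\nu))x\ge\frac1{400k}. \tag{4.6}$$

So $\hat\omega(\nu)=\omega(\nu)/\|\omega(\nu)\|$ is well defined and continuous. Let $\Omega$ be the set in Lemma 4.3(c), and take $u,w,w'$ from Lemma 4.4 for this $\xi$ and $\Omega$.

By Lemmas 4.3(b) and 4.4(b), the hypothesis of Lemma 4.5 holds for every $P(\nu)$, with bound $\eta+2\eta=\kappa^2$. In the same way $|\hat\omega(\nu)^Tw'|\le3\eta\le\kappa$. Thus, for every $\nu$,

$$\hat\omega(\nu)^Tu\ge-\kappa,\qquad\hat\omega(\nu)^Tw'\ge-\kappa. \tag{4.7}$$

**A path of approximate solutions.** For $\alpha\le a\le1$, put $\bar a=\sqrt{1-a^2}$ and

$$\zeta_a=u+aw+\bar aw' .$$

The path starts at $\zeta_1=\xi$ and ends close to $u+w'$. It keeps a small multiple of the unknown vector $w$, and this is what will allow the equations to be restored.

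We have $\|\zeta_a\|\le5$. For every pair $(K,c)$ in (4.5), Lemma 4.4 gives

$$\zeta_a^TK\zeta_a\le a^2(u^TKu+w^TKw)+\bar a^2(u^TKu+w'^TKw')+6\eta\le c+8\eta .$$

Passing from the tuple to the true chart, we obtain

$$(G\zeta_a)^TA_i(G\zeta_a)\le b_i+60\eta,\qquad|\zeta_a^TC_j\zeta_a|\le34\eta. \tag{4.8}$$

**Correcting one combination of the equations.** For $t\in[0,1]$, put $\theta=\min\{t,\alpha\}$ and $a=\min\{1,\,1+\alpha-t\}$. For $\|\nu\|_\infty=1$, define

$$e(\nu,t)=2\kappa\bar a\,G\hat\omega(\nu)-\theta\,\sigma(M(\nu))x,\qquad z(\nu,t)=G\zeta_a+e(\nu,t).$$

These maps are continuous, and $\|e\|\le2\kappa+\alpha\le2\alpha$. We claim that

$$z(\nu,t)^TM(\nu)\,z(\nu,t)\le0. \tag{4.9}$$

To prove this, drop $\nu$ from the notation and put $\zeta'=\zeta_a+2\kappa\bar a\,\hat\omega$, so that $z=G\zeta'-\theta\sigma(M)x$. We have $\zeta_a=a\xi+(1-a)u+\bar aw'$ and $1-a\le\bar a$. So (4.7) gives

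$$\omega^T\zeta'\ge a\,\omega^T\xi .$$

Next, $M\sigma(M)=\psi(M)$, and $M\sigma(M)^2\preceq\psi(M)$ by (4.3). Since $a\ge\alpha\ge\theta$, it follows that

$$\begin{aligned}z^TMz&=\zeta'^TG^TMG\zeta'-2\theta\,\omega^T\zeta'+\theta^2x^TM\sigma(M)^2x\\&\le\zeta'^TG^TMG\zeta'-\theta^2\,\omega^T\xi .\end{aligned}\tag{4.10}$$

If $t\le\alpha$, then $a=1$ and $G\zeta'=x$. The first term of (4.10) is then zero, and (4.9) follows.

If $t\ge\alpha$, then $\theta=\alpha$. By (4.8) and $\|C_j\|\le1$,

$$|\zeta'^TC_j\zeta'|\le34\eta+20\kappa+4\kappa^2\le36\kappa .$$

Since $G^TMG=\sum_j\nu_jC_j$, (4.6) and (4.10) give $z^TMz\le36k\kappa-\alpha^2/(400k)=0$. This proves (4.9).

**Correcting all equations at once.** Extend $z$ continuously to the box $[-1,1]^r\times[0,1]$ by

$$z(\nu,t)=G\zeta_a+\|\nu\|_\infty\;e\big(\nu/\|\nu\|_\infty,\ t\big),$$

where the last term is zero at $\nu=0$. Note that $z(\nu,0)=x$ for all $\nu$.

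Write $Q(z)=(z^TM_jz)_{j\le r}$. Map $(\nu,t)$ to the point of the box nearest to

$$\big(\nu+Q(z(\nu,t)),\ \ t-h(z(\nu,t))\big).$$

By Brouwer's theorem this map has a fixed point $(\nu,t)$. We check that $z=z(\nu,t)$ has all the required properties.

At a fixed point, $Q_j(z)\ne0$ forces $\nu_j=\mathrm{sign}\,Q_j(z)$. So if $Q(z)\neq0$, then $\|\nu\|_\infty=1$ and $z^TM(\nu)z=\sum_j|Q_j(z)|>0$, contrary to (4.9). Hence $z^TMz=0$ for all $M\in\mathcal M$.

Since $\|z-G\zeta_a\|\le2\alpha$, we have $\|z\|\le6$. By (4.8),

$$z^TA_iz\le b_i+60\eta+20\alpha+4\alpha^2\le b_i+\epsilon .$$

If $h(z)>0$, the fixed-point condition forces $t=0$. Then $z=x$, contrary to $h(x)\le0$. So $h(z)\le0$.

Finally, if $h(z)<0$, the condition forces $t=1$, and so $a=\alpha$. Then $\|\zeta_a-(u+w')\|\le\alpha+2\alpha^2\le2\alpha$, and

$$\|z-\tilde G(u+w')\|\le2\alpha+2\alpha+4\eta\le\epsilon .$$

Thus $\mathrm{dist}(z,Y)\le\epsilon$. ∎

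### 4.5 Summary.

*Proof of Proposition 3.5.* Use coordinates $(z_0,z',s)\in\mathbb R\times\mathbb R^n\times\mathbb R^k$, and identify symmetric matrices with quadratic forms. Put $\epsilon'=\epsilon/125$ and $\tau'=\tau/24$. Apply Theorem 4.1, with $k+1$ in place of $k$ and $\epsilon'$ in place of $\epsilon$, to the following data.

- $\mathcal L$ is spanned by $z_0^2$ and the forms $\hat\varphi_j(z_0,z')-\tau'z_0s_j$, for $1\le j\le k$.
- The inequalities are $\frac12(\hat g_i(z_0,z')-bz_0^2)\le0$ for all $i$, and $-z_0^2\le-\frac19$.
- $\beta=\tau'/(30k)$.

Let $Y$ consist of the points $y'/y_0$, over all listed vectors $(y_0,y',s)$ with $y_0\ne0$.

Given $x$ and $h$, put $\hat x=\frac13(1,x,0)$ and

$$\hat h(z_0,z',s)=h\Big(z_0z'\big/\max\{z_0^2,\tfrac1{16}\}\Big).$$

Then (4.1) holds for $\hat x$ and $\hat h$. Let $\mathcal M$ be spanned by the forms

$$\hat\varphi_j(z_0,z')-\tau'z_0s_j-\varphi_j(x)z_0^2,\qquad1\le j\le k.$$

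Each of them vanishes at $\hat x$ and has norm at most $5$. If $M$ is their combination with coefficient vector $\lambda$, then $\|M\|\le5k\|\lambda\|$, and the $s$-block of $M\hat x$ equals $-\tau'\lambda/6$. So (4.2) holds.

Let $(z_0,z',s)$ be the vector given by Theorem 4.1. It has norm at most $6$, and $z_0^2\ge\frac19-\epsilon'\ge\frac1{16}$. Put $z=z'/z_0$. Then $h(z)=\hat h(z_0,z',s)$, and

$$|\varphi_j(z)-\varphi_j(x)|=\tau'|s_j/z_0|\le\tau,\qquad g_i(z)\le b+32\epsilon' .$$

If $(z_0,z',s)$ is within $\epsilon'$ of a listed vector, that vector has $|y_0|\ge1/5$, and

$$\Big\|z-\frac{y'}{y_0}\Big\|\le\frac{\epsilon'}{|y_0|}+\frac{6\epsilon'}{|z_0y_0|}\le125\epsilon'=\epsilon.\qquad∎$$

**Lemma 4.6.** *Suppose that the hard constraints of $\mathcal Q$ are $(k,\rho)$-shallow, with $\rho$ given. In time polynomial in $L$ and $\log\rho^{-1}$ one can either prove that $\mathcal Q$ is infeasible, or find $\bar x\in H$ with $g_i(\bar x)\le\epsilon$ for all $i$.*

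*Proof.* Put $\epsilon_0=\epsilon/21$, and let $\Gamma$ be the set of points of $(\epsilon_0/n)\mathbb Z^n$ of norm at most $2$. For $y\in\Gamma$, let

$$H_y=\{x\in H:\|x-y\|^2-4\epsilon_0^2\le0\}.$$

The systems defining the sets $H_y$ are $(k+1,\rho)$-shallow, and their bit sizes have a common polynomial bound. By Lemma 3.3(b) we can choose one $\tau\le\rho$, of polynomial bit size, such that $H_y\neq\emptyset$ whenever its system can be satisfied within $\tau$.

Put $\epsilon_1=\epsilon_0/(k+1)$ and $\tau_1=\tau/(k+1)$. The algorithm has three steps.

1. For each $J\subseteq\{1,\dots,p\}$ with $|J|\le k$, apply Proposition 3.5 with tolerances $\epsilon_1,\tau_1$ and with $b=|J|\epsilon_1$. Take the $\varphi$'s to be the $f_j$, $j\in J$, padded with zero functions. Call the resulting list $Y_J$.

2. Round the listed points to the grid $(\epsilon_0/n)\mathbb Z^n$. Keep the rounded points $y\in\Gamma$ that satisfy $g_i(y)\le11\epsilon_0$ for all $i$.

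3. For each point kept, apply Lemma 3.3(a) to $H_y$. Return any point found. If there is none, report infeasibility.

Each $g_i$ is $5$-Lipschitz on the ball of radius $2$. So a returned point satisfies $g_i\le21\epsilon_0=\epsilon$.

It remains to show that a point is returned when $\mathcal Q$ has a feasible point $x_0$. Starting from $x_0$ and $J_0=\emptyset$, we construct points $x_t$ and sets $J_t$ with $|J_t|=t$ and

$$|f_j(x_t)|\le t\tau_1\ \ (j\in J_t),\qquad f_j(x_t)\le0\ \ (j\notin J_t),\qquad g_i(x_t)\le t\epsilon_1\ \ (1\le i\le m). \tag{4.11}$$

Suppose (4.11) holds for some $t\le k$. Then $\|x_t\|^2\le2$. Apply the guarantee for $Y_{J_t}$ to $x_t$, with $h=\max_{j\notin J_t}f_j$, or with $h=-1$ if no index remains. We obtain a point $z$ with $f_j(z)\le\tau$ for all $j$ and $g_i(z)\le\epsilon_0$ for all $i$.

In outcome (II), some $j\notin J_t$ has $f_j(z)=0$. Then $x_{t+1}=z$ and $J_{t+1}=J_t\cup\{j\}$ satisfy (4.11). This cannot happen for $t=k$, because the system is $(k,\rho)$-shallow and $\tau\le\rho$.

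So outcome (I) occurs for some $t\le k$. Then $z$ is within $2\epsilon_0$ of a rounded point $y$. Since $\|z\|^2\le2$, we have $y\in\Gamma$, and $y$ is kept in Step 2. The point $z$ satisfies the system of $H_y$ within $\tau$, so $H_y\ne\emptyset$. ∎

*Proof of Theorem 1.* Take $\rho$ from Lemma 3.4. On the unit ball, $|f_0|\le2$. For a rational $v\in[-2,2]$, add the hard constraint $(f_0-v)/3\le0$. The new system is $(k+1,\rho)$-shallow. So Lemma 4.6 either proves $\mathrm{OPT}>v$, or returns $\bar x\in H$ with $f_0(\bar x)\le v$ and all $g_i(\bar x)\le\epsilon$.

If no point is returned for $v=2$, then $\mathcal Q$ is infeasible. Otherwise we bisect, maintaining a number $v^-\le\mathrm{OPT}$ and a number $v^+$ for which a point has been returned. We stop when $v^+-v^-\le\delta$.

The exponents in Lemmas 3.3, 3.4 and 4.3 are polynomial in $k$, and $1/\eta$ is polynomial in $k$ and $1/\epsilon$. So the overall exponent is polynomial in $k$ and $1/\epsilon$. ∎

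*Proof of Theorem 2.* For each $S\subseteq\{1,\dots,m\}$ with $|S|\le k$, take as hard constraints the ball and the $g_i$ with $i\in S$. Take as soft constraints $(g_i+\epsilon)/2\le0$ for $i\notin S$. Run Theorem 1 with depth $k+1$ and tolerance $\epsilon/2$.

Every point returned satisfies all the original constraints exactly. Every $(k,\epsilon)$-slack point is feasible for one of these instances. So the returned point with the smallest final value of $v^+$ has the required property. ∎

## A Appendix – proofs

### A.1 Proof of Lemma 4.3

Consider $q$ functions of $s$ real parameters, each of the form $R\sqrt S$. Here $R$ and $S$ are rational functions of degree at most $D$, with nonvanishing denominators and $S>0$ on the domain of interest.

For a constant $c$, the sign of $R\sqrt S-c$ is determined by the signs of $R$ and $R^2S-c^2$. The sign of a rational function is that of the product of its numerator and denominator. Let $c$ run over a grid of mesh $\mu$ in $[-1,1]$. By Fact 3.2, the resulting polynomials realize $(2qD/\mu)^{O(s)}$ sign patterns, and these can be listed when the coefficients are rational. A pattern determines, to within $\mu$, the value of each function whose value lies in $[-1,1]$.

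For (a) and (b), the parameters are the $k^2+k$ coefficients that express $M_1,\dots,M_k,M$ in terms of $B_1,\dots,B_k$, together with $t$. The entries of

$$\psi(M)=\frac14\sum_{i=-\ell}^{\ell}2^iM^2(M^2+4^iI)^{-1}$$

are rational functions of degree $O(d\ell)$ with a common positive denominator. So the entries of $N$ are rational functions of polynomial degree. The same is true of $U$, $U^{-1}$ and $\Delta$, whose entries are ratios of minors of $N$.

The entries of $G$ and of the $C_j$ therefore have the form $R\sqrt S$. So do the entries of

$$(I+t\,G^T\psi(M)G)^{-1}=\Delta^{1/2}U\,(N+t\,\psi(M))^{-1}\,U^T\Delta^{1/2}.$$

All these rational functions can be computed in polynomial time by interpolation, since the number of parameters is fixed.

Take $\mu=\eta/(3d)$. From each sign pattern, read off approximations of the matrices, treating symmetric entries alike. For a chart, and for the matrices in (b), the error in operator norm is at most $\eta/3$. Divide each approximation by $1+\eta/3$. This makes the norm at most one and leaves the error below $\eta$. Discard any candidates that still have norm greater than one. This proves (a) and (b).

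For (c), the chart and $x$ are fixed. The coordinates of $G^T\psi(M)x/\|G^T\psi(M)x\|$ have the form $R\sqrt S$, with real coefficients, in the $k$ parameters of $M$. Choose one such unit vector for each sign pattern that occurs. ∎

### A.2 Proof of Lemma 3.3

(a) For each nonempty $J$ with $|J|\le k$, use Fact 3.1 to sample every connected component of

$$Z_J=\Big\{x:\sum_{j\in J}f_j(x)^2=0\Big\},$$

and test each sample point for membership in $H$.

Suppose $H\ne\emptyset$. Choose $x\in H$ whose active set $J$ is maximal under inclusion. Then $|J|\le k$ by shallowness, and $J\ne\emptyset$ because the compact set $H$ has a boundary point. By maximality, no further constraint is active anywhere on $H\cap Z_J$. So $H\cap Z_J$ is both open and closed in $Z_J$. It therefore contains the component of $x$, and with it a sample point.

(b) Since $f_1$ is coercive, $t^*=\min_x\max_jf_j(x)$ is attained, say at $x^*$. It suffices to show that $0<t^*\le\rho$ implies $t^*>2^{-\Lambda(L)}$.

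Let $J=\{j:f_j(x^*)=t^*\}$. By shallowness, $|J|\le k$. By first-order optimality, zero is a convex combination of the gradients $\nabla f_j(x^*)$, $j\in J$. So $t^*$ is the last coordinate of a point of

$$W=\Big\{(x,\nu,t):\ f_j(x)=t\ \ (j\in J),\quad\sum_{j\in J}\nu_j=1,\quad\sum_{j\in J}\nu_j\nabla f_j(x)=0\Big\}.$$

Along a smooth path in $W$ we have $\dot t=\sum_j\nu_j\nabla f_j(x)^T\dot x=0$. Any two points in one component of $W$ are joined by a piecewise smooth path, so $t$ is constant on each component.

The set $W$ is the zero set of

$$\sum_{j\in J}(f_j(x)-t)^2+\Big(\sum_{j\in J}\nu_j-1\Big)^2+\sum_{i,j\in J}\nu_i\nu_j\,\nabla f_i(x)^T\nabla f_j(x).$$

This is a cubic polynomial in the $O(k^2)$ functions $f_j(x)-t$, $\nu_j$ and $\nabla f_i(x)^T\nabla f_j(x)$, each of degree at most two. By Fact 3.1, $t^*$ is a coordinate of a point with a univariate representation of polynomial degree and bit size. Taking a resultant shows that $t^*$ is a root of a nonzero integer polynomial with coefficients of polynomial bit size. Since $t^*\ne0$, Cauchy's bound gives $t^*>2^{-\Lambda(L)}$ for a suitable polynomial $\Lambda$. ∎

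### A.3 Proof of Lemma 3.4

Suppose the system is not $(k,\rho)$-shallow. Then there are a point $x^*$ and a set $J$ of $k+1$ indices such that $f_j(x^*)\le\rho$ for all $j$, and $f_j(x^*)\ge-\rho$ for $j\in J$. We show that $\rho\ge2^{-\mathrm{poly}(L)}$.

In case (a) of Definition 1.1, the system $f_1\le0$, $\pm f_j\le0$ $(j\in J)$ is infeasible. It has $2k+3$ constraints, so it is $(2k+3,1)$-shallow. The point $x^*$ satisfies it within $\rho$, and Lemma 3.3(b) gives the bound.

In case (b), write $f_j(x)=l_j(x,\|x\|^2)$ with $l_j$ affine, and consider the polytope

$$\Phi=\{(x,s)\in[-2,2]^{n+1}:\ l_j(x,s)\le0\ \ (1\le j\le p),\quad l_j(x,s)\ge0\ \ (j\in J)\}.$$

The point $(x^*,\|x^*\|^2)$ satisfies these inequalities within $\rho$. By the standard size and sensitivity bounds for rational linear systems [19, Chapter 10], either $\rho\ge2^{-\mathrm{poly}(L)}$, or $\Phi$ contains a point within $2^{\mathrm{poly}(L)}\rho$ of $(x^*,\|x^*\|^2)$.

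In the second case, the function $\|x\|^2-s$ has modulus at most $2^{\mathrm{poly}(L)}\rho$ somewhere on $\Phi$. This function has no zero on $\Phi$, since a zero would give a point of $H$ with $k+1$ active constraints. It therefore has constant sign on $\Phi$. Its least modulus is then the optimal value of a rational quadratic program, which is a positive rational of polynomial bit size [21]. Again $\rho\ge2^{-\mathrm{poly}(L)}$. ∎
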